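# Gaussianizing Generalized Linear Models: A Variance-Recycling Inequality and Le Cam Comparisons in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether data from a *generalized linear model* (GLM) with an arbitrary fixed design can be converted into data from a Gaussian linear model with the same unknown parameter. Known approximations of a whole experiment stop when the dimension $d$ reaches the square root of the sample size $n$. We show that this barrier disappears if one gives up a vanishing fraction of the Fisher information. If the natural parameters are bounded and the largest leverage satisfies $h\lesssim\varepsilon^3/\log^7(n/\delta)$, our algorithm `GLM-Gauss` returns an estimator whose *joint* law is within total variation $\delta$ of an unbiased Gaussian with known covariance. It retains a fraction $1-\varepsilon$ of the information. For balanced designs, this allows $d$ up to $n/\mathrm{polylog}(n)$. Conversely, on a neighborhood of any given parameter, a Gaussian observation with $1+\varepsilon$ times the information can regenerate all the labels. Finally, we prove that the price $\varepsilon=\widetilde O(h^{1/3})$ of Gaussianization is optimal up to logarithmic factors. Our main tool is a replacement inequality in which a small reserve of Gaussian noise is reused by all the summands.

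**Keywords:** generalized linear models, logistic regression, comparison of experiments, Gaussian approximation

## 1. Introduction

In the *Gaussian linear model*, least squares is exactly Gaussian for every design and in every dimension. Confidence ellipsoids, simultaneous bands and fixed-design knockoffs (Barber and Candès, 2015) rest on this fact. *Generalized linear models*, such as logistic and Poisson regression, inherit these tools through a Gaussian approximation, which has been studied at two levels.

At the level of *one statistic*, a contrast of the maximum likelihood estimator (MLE) is asymptotically Gaussian when $d^2\ll n$, up to logarithms (Portnoy, 1988; He and Shao, 2000). The finite-sample bound of Jun et al. (2021) also needs order $d^2$ samples. Mason et al. (2022) traced this requirement to the bias of the MLE, and asked whether logistic bandits are fundamentally harder than linear ones in high dimension.

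At the level of the *whole experiment*, one seeks a parameter-free randomization that turns one model into the other in total variation (Le Cam, 1986). Such a map transfers every procedure and every guarantee at once. It is known for multinomials with $d\log d\ll\sqrt n$ (Carter, 2002) and for equispaced nonparametric GLMs of smoothness above $1/2$ (Grama and Nussbaum, 1998). Equivalence can fail at that smoothness (Brown and Zhang, 1998).

In this work, we address the second and stronger question in the regime that these results leave open: *when $d\gg\sqrt n$, can a GLM with an arbitrary design be converted into a Gaussian linear model, and how much information must be lost?*

**Outline and Contributions.**

- In Section 3, we formulate the problem and identify the quantities that govern it.
- In Section 4, we present `GLM-Gauss`, a least-squares iteration that resamples a small random subset of the residuals.
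- In Section 5, we discuss the limits of existing approximations and give a *variance-recycling inequality* (Theorem 5.1).
- In Section 6, we show that `GLM-Gauss` is jointly Gaussian in total variation, while losing a fraction $\widetilde O(h^{1/3})$ of the information (Theorem 6.3).
- In Section 7, we prove the reverse comparison (Theorem 7.1) and show that the exponent $1/3$ cannot be improved (Theorem 7.2).

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^\top Ax$, and $\mathrm i=\sqrt{-1}$. The positive part of a symmetric matrix $A$ is $A_+$. The total variation distance $\mathrm{TV}\in[0,1]$ between random variables is the distance between their laws. Inside a formula, $\mathcal N(m,A)$ denotes a fresh Gaussian draw. The density of $\mathcal N(0,\tau)$ is $\varphi_\tau$, and $N,N'$ are independent standard Gaussians.

**Canonical Exponential Families.** Let $P_z(\mathrm dy)=e^{yz-\psi(z)}P(\mathrm dy)$, where $P$ is not a point mass. Let $\mathcal Z$ be a compact interval in the interior of $\{\psi<\infty\}$, and let $\Pi$ be the projection onto $\mathcal Z$. The mean and variance functions are $\mu=\psi'$ and $v=\psi''$. We denote the extremes of $v$ on $\mathcal Z$ by $v_{\min},v_{\max}$, and set $\kappa=v_{\max}/v_{\min}$. The function $\psi$ is holomorphic on a complex neighborhood of $\mathcal Z$. Constants $c,C$, with or without indices, depend only on $P$ and $\mathcal Z$.

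**Comparison of Experiments.** For families $\mathcal P=(P_\theta)$ and $\mathcal Q=(Q_\theta)$, the *deficiency* on $\Theta$ is
$$\mathrm{def}_\Theta(\mathcal P\to\mathcal Q)=\inf_{\mathsf K}\sup_{\theta\in\Theta}\mathrm{TV}(\mathsf KP_\theta,Q_\theta),$$
where $\mathsf K$ ranges over Markov kernels. We denote by $\mathcal G(H)$ the family $\mathcal N(\theta,H^{-1})$. By sufficiency, it is equivalent to any Gaussian linear model with known noise variance and information matrix $H$.

**Hermite Polynomials.** These are defined by $e^{sx-s^2/2}=\sum_j\mathrm{He}_j(x)s^j/j!$. They satisfy
$$\mathrm{He}_j'=j\,\mathrm{He}_{j-1},\qquad \mathrm{He}_j(x)=\mathbb E(x+\mathrm iN)^j,\qquad \mathbb E[e^{\mathrm itN}\mathrm{He}_j(x+N)]=e^{-t^2/2}(x+\mathrm it)^j.\tag{1}$$

## 3. Gaussianization of Generalized Linear Models

### 3.1 Problem Formulation

**Setting.** We are given $x_1,\dots,x_n\in\mathbb R^d$ such that $V=\sum_ix_ix_i^\top$ is invertible. We observe independent labels $y_i\sim P_{z_i}$, where $z_i=x_i^\top\theta$. We call this experiment $\mathcal P$. Its Fisher information and largest leverage are
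$$H(\theta)=\sum_iv(z_i)x_ix_i^\top,\qquad h=\max_ix_i^\top V^{-1}x_i\ge d/n.$$
For $B\subseteq[n]$, the matrix $X_B$ has rows $x_i^\top$, $i\in B$.

**Goal.** Given $\varepsilon,\delta\in(0,1/2]$, we want a pair $(\widehat\theta,\widehat H)$ such that, up to an error $\delta$, $\widehat\theta\sim\mathcal N(\theta,\widehat H^{-1})$ given $\widehat H$, and $\widehat H\succeq(1-\varepsilon)H(\theta)$.

**Assumptions.** Let $L=\log(n/\delta)$.

**Assumption 3.1 (Bounded natural parameters).** $\theta\in\Theta:=\{\theta: x_i^\top\theta\in\mathcal Z\text{ for all }i\}$.

**Assumption 3.2 (Small leverage).** $h\le c\,\varepsilon^3/L^7$ for a sufficiently small constant $c$.

The design need not be random, well conditioned, or contain repeated points.

### 3.2 Problem Characterization

**Non-Gaussianity of a Residual.** For a center $a\in\mathcal Z$, let
$$\rho_a(s)=\psi(a+s)-\psi(a)-\mu(a)s-v(a)s^2/2=O(|s|^3).$$
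If $y\sim P_{a+\Delta}$, the moment generating function of the residual $y-\mu(a)$ is
$$M_a(s,\Delta)=\overline M_a(s,\Delta)\,e^{\rho_a(\Delta+s)-\rho_a(\Delta)},\qquad \overline M_a(s,\Delta)=e^{v(a)\Delta s+v(a)s^2/2}.\tag{2}$$
Here $\overline M_a$ corresponds to $\mathcal N(v(a)\Delta,v(a))$. Bias, heteroscedasticity and skewness are thus all contained in one cubic remainder.

**Parameters.** Throughout the paper, we set $\gamma=1/(2\kappa)$, $w=2/v_{\min}$, and
$$R=\lceil C_0L\rceil,\qquad p=\frac{\varepsilon}{8\kappa R},\qquad \eta=c_0p,\qquad \Sigma=\frac{4w}{p}V^{-1},$$
$$K=\lceil C_0\sqrt L\rceil,\quad \sigma=\frac{c_1\eta}{K^3},\quad \tau=\sigma^{-2},\quad r=8K\sigma,\quad q=C_1r^3,\quad \omega=e^{-K^2/16}.$$
We first choose $C_0,C_1$ large, then $c_0,c_1$ small, and finally the constant of Assumption 3.2. Unnamed constants in the proofs do not depend on $C_0,c_0,c_1$. Note that $q\tau=512C_1c_1\eta$, that $c_1^2\eta^3/K^8$ has order $\varepsilon^3/L^7$, and that $n\ge1/h$. Hence we can ensure
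$$q\tau\le\frac{\eta}{12},\qquad \tau h\le\frac{\eta}{K^2},\qquad 4\kappa\Sigma\preceq(\eta V)^{-1},\qquad \tau\ge\max\{1,v_{\max}\},\qquad R\le n.\tag{3}$$
We can also make $r/\varepsilon$ and $n^4\sqrt\omega/\delta$ smaller than any given constant.

## 4. `GLM-Gauss`: Algorithm

The algorithm has two components: a *corrected score*, and an iteration that supplies it with a *Gaussian pilot*.

**Corrected Score.** For $a\in\mathcal Z$, define
$$D_a=M_a-1+\frac{\overline M_a-M_a}{q},\qquad k_a(\xi\mid u)=\varphi_\tau(\xi)\big(1+g[D_a](u,\xi)\big).\tag{4}$$
The function $g[D]$ is an explicit clipped Hermite polynomial, given in Appendix A. There we also show that $k_a(\cdot\mid u)$ is a probability density.

> **Algorithm 1:** `Score`$(S,a,\lambda,A,\theta^p,\Sigma^p)$
>
> *Input:* indices $S$, centers $a_i\in\mathcal Z$, weights $\lambda_i$, a reserve matrix $A$, and a probe $\theta^p$ with nominal covariance $\Sigma^p$.
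>
> 1. Draw independent $B_i\sim\mathrm{Ber}(q)$ for $i\in S$, and let $B=\{i:B_i=1\}$. If $\tau X_B^\top X_B\not\preceq\eta V$, *abort* and return $0$.
> 2. Set $u_B=X_B\theta^p-a_B+\mathcal N(0,\sigma^2I-X_B\Sigma^pX_B^\top)$.
> 3. Set $\xi_i=y_i-\mu(a_i)$ for $i\in S\setminus B$. Draw $\xi_i\sim k_{a_i}(\cdot\mid u_i)$ for $i\in B$.
> 4. Return $T=\sum_{i\in S}\lambda_i\xi_ix_i+\mathcal N\big(0,\,A-\tau\sum_{i\in B}\lambda_i^2x_ix_i^\top\big)$.

A call is *admissible* if $\Sigma^p\preceq(\eta V)^{-1}$ and $A\succeq3\eta(\max_i\lambda_i^2)V$. In that case, both covariance matrices above are positive semidefinite.

**Gaussian Pilot.** Algorithm 1 needs a probe that is already Gaussian, although it may be very noisy. We obtain one from a Markov chain that nearly preserves $\mathcal N(\theta,\Sigma)$ and forgets its starting point.

> **Algorithm 2:** `GLM-Gauss`
>
> 1. Assign each index independently to one of $S_1,\dots,S_R$, with probability $p$ each, and otherwise to $S_0$. Let $V_k=X_{S_k}^\top X_{S_k}$. The split is *balanced* if $(1-\gamma^2/8)pV\preceq V_k\preceq(1+\gamma^2/8)pV$ for all $k\in[R]$. If it is not, return $(0,I)$.
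> 2. Set $\theta_0=0$. For $k\in[R]$:
>    - Draw $G\sim\mathcal N(0,\Sigma)$. Set $\theta^c=\theta_{k-1}+\sqrt\gamma\,G$ and $\theta^p=\theta_{k-1}-G/\sqrt\gamma$.
>    - Set $a_i=\Pi(x_i^\top\theta^c)$, $\lambda_i=1/v(a_i)$, and $A=2wV_k-\sum_{i\in S_k}\lambda_ix_ix_i^\top$.
>    - Let $T=$ `Score`$(S_k,a,\lambda,A,\theta^p,(1+1/\gamma)\Sigma)$.
>    - With $\Sigma_k=\Sigma-(1-\gamma)^2(1+\gamma)\Sigma-2\gamma^2wV_k^{-1}$, set
>      $$\theta_k=(1-\gamma)\theta^c+\gamma V_k^{-1}\Big(T+\sum_{i\in S_k}a_ix_i\Big)+\mathcal N(0,\Sigma_k).$$
> 3. Set $\widetilde\theta=\theta_R+\mathcal N(0,\Sigma)$. Draw $G\sim\mathcal N(0,2\Sigma)$, and set $\theta^c=\widetilde\theta+G$ and $\theta^p=\widetilde\theta-G$.
> 4. Set $a_i=\Pi(x_i^\top\theta^c)$ and $H_0=\sum_{i\in S_0}v(a_i)x_ix_i^\top$. Let $T=$ `Score`$(S_0,a,\mathbf 1,\varepsilon H_0/4,\theta^p,4\Sigma)$.
> 5. Return $\widehat\theta=H_0^{-1}\big(T+\sum_{i\in S_0}v(a_i)a_ix_i\big)$ and $\widehat H=H_0/(1+\varepsilon/4)$.

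The computation consists of $O(L)$ rounds of linear algebra and at most $n$ one-dimensional draws. Each draw is from a Gaussian density times a clipped polynomial of degree $O(L)$.

## 5. `GLM-Gauss`: Challenges and New Technical Tools

### 5.1 Limitations of Existing Gaussian Approximations

Consider logistic regression in which each basis vector is repeated $m=n/d$ times. A coordinate of the MLE typically has a bias of order $m^{-1/2}$ standard deviations. Over $d$ coordinates, this becomes visible once $d\gg m$, that is, once $d^2\gg n$ (Mason et al., 2022). Removing the bias leaves a skewness of the same order. Table 1 summarizes the known regimes.

| Result | Object | Sense | Design | Regime |
|---|---|---|---|---|
| Portnoy (1988); He and Shao (2000) | one contrast | weak limit | regular | $d^2\ll n$, up to logarithms |
| Jun et al. (2021) | one contrast | tail bound | arbitrary | $h\lesssim1/d$ |
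| Sur and Candès (2019) | MLE coordinates, with bias and inflated variance | weak limit | Gaussian | $d\asymp n$ |
| Grama and Nussbaum (1998) | experiment | TV | equispaced | smoothness $>1/2$ |
| Carter (2002) | experiment | TV | multinomial | $d\log d\ll\sqrt n$ |
| **This work** | **experiment** | **TV, with slack $\varepsilon$** | **arbitrary** | $h\lesssim\varepsilon^3/L^7$ |

*Table 1: Gaussian approximations for GLMs and related models. The two earlier TV results need no slack. Theorem 7.2 shows that slack cannot be avoided in our regime.*

Other recent results concern particular statistics. They include one-step estimates of logits (Bae and Lee, 2026), likelihood ratios (Chardon et al., 2026), Euclidean norms (Naumov et al., 2026), and smooth functionals in i.i.d. models (Koltchinskii, 2022).

### 5.2 A Variance-Recycling Inequality

After adding $\mathcal N(0,\tau)$, a residual is Gaussian up to an error of about $\tau^{-3/2}$. This error can be cancelled by resampling the residual with probability $q\approx\tau^{-3/2}$. However, adding variance $\tau\gg1$ to every residual would destroy most of the information. The next result shows that only the resampled residuals have to pay for this noise.

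**Theorem 5.1 (Variance Recycling).** *Let $b_1,\dots,b_n\in\mathbb R^d$, $\tau>0$, and let $A\succeq3\tau b_ib_i^\top$ for all $i$. Let $(B_i,\xi_i)\in\{0,1\}\times\mathbb R$ be independent pairs. Suppose that, for some $m_i\in\mathbb R$ and $v_i\in[0,\tau]$,*
$$\sup_{t\in\mathbb R}\Big|\mathbb E\,e^{\mathrm it\xi_i-(1-B_i)\tau t^2/2}-e^{\mathrm itm_i-(v_i+\tau)t^2/2}\Big|\le\alpha\qquad\text{for all }i.\tag{5}$$
*Let $U=\tau\sum_iB_ib_ib_i^\top$ and $T=\sum_i\xi_ib_i+\mathcal N(0,(A-U)_+)$. Then*
$$\mathrm{TV}\Big(T,\ \mathcal N\Big(\sum_im_ib_i,\ A+\sum_iv_ib_ib_i^\top\Big)\Big)\le n\big(3\sqrt\alpha+\Pr(3U\not\preceq A)\big).$$

In our applications, $\alpha=O(\omega)$. Ignoring logarithms, the reserve $A$ must cover the average expenditure $q\tau V\approx\tau^{-1/2}V$ and any single expenditure, which is at most $\tau hV$. Balancing the two gives the rate $h^{1/3}$.

**Related Techniques.** The proof uses the replacement scheme of Lindeberg (1922). Completing a random covariance with independent Gaussian noise is a classical device in martingale limit theory; see Eldan et al. (2020) for related couplings in high dimension. One-dimensional kernels between noise models appear in Brennan et al. (2018) and, through signed kernels, in Lou et al. (2024). We also use Hermite estimates of powers of a Gaussian mean (Cai and Low, 2011), Gaussian sample splitting (Rasines and Young, 2023), one-step estimation (Le Cam, 1986), and forgetting by contraction (Diaconis and Freedman, 1999). The new step is to apply the correcting kernel on a sparse, hidden set of indices that share one reserve.

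## 6. `GLM-Gauss`: Analysis

We first analyze a single call to `Score`, then the pilot, and finally the output. Assumptions 3.1 and 3.2 are in force.

**Lemma 6.1 (Corrected Score).** *Consider an admissible call with deterministic $S,a,\lambda,A$, such that $|z_i-a_i|\le K\sigma/2$ for $i\in S$. Let $\theta^p\sim\mathcal N(\theta,\Sigma^p)$ be independent of $(y_i)_{i\in S}$. Then the output is within total variation $Cn^2\sqrt\omega$ of*
$$\mathcal N\Big(\sum_{i\in S}\lambda_iv(a_i)(z_i-a_i)x_i,\ \ A+\sum_{i\in S}\lambda_i^2v(a_i)x_ix_i^\top\Big).$$

**Lemma 6.2 (Gaussian Pilot).** *Given a balanced split, all calls in Algorithm 2 are admissible, $\Sigma_k\succeq0$ for all $k$, and $\mathrm{TV}(\widetilde\theta,\mathcal N(\theta,2\Sigma))\le\delta/4$.*

**Theorem 6.3 (Gaussianization).** *For every $\theta\in\Theta$, the output of `GLM-Gauss` satisfies*
$$\mathrm{TV}\Big(\big(\widehat H^{1/2}(\widehat\theta-\theta),\widehat H\big),\ \mathcal N(0,I_d)\otimes\mathrm{Law}(\widehat H)\Big)\le\delta.$$
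*Moreover, $(1-\varepsilon)H(\theta)\preceq\widehat H\preceq H(\theta)$ with probability at least $1-\delta$.*

In particular, if $h=O(d/n)$ and $d=o(n/\log^7n)$, we can take $\delta=1/n$ and $\varepsilon\to0$.

**Discussion for Inference and Selection.** Define
$$X'=\begin{pmatrix}\widehat H^{1/2}\\0_{d\times d}\end{pmatrix},\qquad y'=\begin{pmatrix}\widehat H^{1/2}\widehat\theta\\ \mathcal N(0,I_d)\end{pmatrix}.$$
Up to total variation $\delta$, we have $y'\sim\mathcal N(X'\theta,I_{2d})$ given $X'$. Therefore, any fixed-design guarantee on a probability, or on a risk with values in $[0,1]$, transfers with an additive error $\delta$.

For example, the ellipsoid $\{\theta':\|\widehat\theta-\theta'\|_{\widehat H}^2\le\chi^2_{d,1-\alpha}\}$ has coverage within $\delta$ of $1-\alpha$. The same holds for exact Gaussian simultaneous bands over any family of contrasts. Furthermore, knockoff+ at level $\alpha$ has false discovery rate at most $\alpha$ in a full-rank Gaussian linear model with at least $2d$ rows (Barber and Candès, 2015, Theorem 2). Applied to $(X',y')$, it controls the false discovery rate of the GLM at level $\alpha+\delta$, with no model for the covariates.

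## 7. Two-Sided Comparison and Lower Bound

Since $H(\theta)$ varies with $\theta$, a comparison with one fixed Gaussian model has to be local. Fix $\bar\theta\in\Theta$ and let $\bar H=H(\bar\theta)$.

**Theorem 7.1 (Two-Sided Comparison).** *Under Assumption 3.2, there is a constant $c'>0$ such that, on $\bar\Theta=\{\theta\in\Theta:\max_i|x_i^\top(\theta-\bar\theta)|\le c'\varepsilon/L^2\}$,*
$$\mathrm{def}_{\bar\Theta}\big(\mathcal P\to\mathcal G((1-\varepsilon)\bar H)\big)\le\delta,\qquad \mathrm{def}_{\bar\Theta}\big(\mathcal G((1+\varepsilon)\bar H)\to\mathcal P\big)\le\delta.$$

Thus, for every loss with values in $[0,1]$, the minimax risk of the GLM on $\bar\Theta$ lies between those of the two Gaussian models, up to $\delta$. The radius of $\bar\Theta$ is of larger order than $\sqrt{hL}$, the accuracy with which the Gaussian model locates all the $z_i$.

**Theorem 7.2 (Lower Bound).** *Consider logistic regression with $\mathcal Z=[-1,1]$, where each basis vector of $\mathbb R^d$ is repeated $m$ times, so that $h=1/m$. Let $\bar\theta=(\log2)\mathbf 1$ and $\Theta_m=\{\theta:\|\theta-\bar\theta\|_\infty\le m^{-1/2}\log^2m\}$. If $m\to\infty$, $d\ge m^{3/2}$ and $0\le\varepsilon\le h^{1/3}/40$, then*
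$$\mathrm{def}_{\Theta_m}\big(\mathcal P\to\mathcal G((1-\varepsilon)\bar H)\big)\to1.$$

When $d$ is polynomial in $m$, Theorem 7.1 makes the same deficiency vanish for $\varepsilon=O(h^{1/3}\log^{7/3}n)$. The worst-case price of Gaussianization is therefore $h^{1/3}$, up to logarithmic factors. A data-dependent covariance, as in Theorem 6.3, does not improve the exponent. Indeed, $H(\theta)=(1+o(h^{1/3}))\bar H$ on $\Theta_m$, so such a covariance can be made deterministic by adding noise.

## 8. Conclusions

We have shown that a GLM with bounded natural parameters and polylogarithmically small leverage can be converted into a Gaussian linear model, and locally back, with a vanishing relative change in information. The optimal loss in the forward direction is $h^{1/3}$, up to logarithms. We have not optimized the constants or the exponent of $L$, and we do not claim that the reverse kernel is computationally efficient. Extensions to adaptively chosen designs and to unbounded natural parameters remain open.

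## Appendix A. A One-Dimensional Corrector

Let $D(s,\Delta)=\sum_{j\ge1,l\ge0}d_{jl}s^j\Delta^l$ have real coefficients and be holomorphic near the polydisk $\{|s|,|\Delta|\le r\}$. Let $\|D\|$ be its maximum modulus there. Write $[x]_K$ for the projection of $x$ onto $[-K,K]$, and define
$$g_0(x,x')=\sum_{j=1}^{K^2}\sum_{l=0}^{K^2}d_{jl}\,\sigma^{j+l}\,\mathrm{He}_j(x)\mathrm{He}_l(x'),\qquad g_1(u,\xi)=g_0([\sigma\xi]_K,[u/\sigma]_K),$$
$$g[D](u,\xi)=g_1(u,\xi)-\int g_1(u,\xi')\varphi_\tau(\xi')\,\mathrm d\xi'.$$

**Lemma A.1.** *The function $g=g[D]$ is linear in $D$, is bounded by $\|D\|$, is $(2\|D\|/r)$-Lipschitz in $u$, and satisfies $\int g(u,\cdot)\varphi_\tau=0$.*

*Suppose also that $\|D\|\le1$ and $s,\Delta\in[-K\sigma/2,K\sigma/2]$. Let $u\sim\mathcal N(\Delta,\sigma^2)$ and $\zeta\sim\mathcal N(0,\tau)$ be independent. Then, uniformly in $t\in\mathbb R$,*
$$\mathbb E\big[e^{\mathrm it\zeta}g(u,\zeta+\tau s)\big]=e^{-\tau t^2/2}D(s+\mathrm it,\Delta)\,\mathbf 1\{|t|\le K\sigma\}+O(\omega).\tag{6}$$

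*Proof.* Cauchy's estimate gives $|d_{jl}|\le\|D\|r^{-j-l}$. For $|x|\le K$ and $j\le K^2$, Equation (1) and Minkowski's inequality give
$$|\sigma^j\mathrm{He}_j(x)|\le\sigma^j(K+\sqrt j)^j\le(r/4)^j.$$
Hence $|g_1|\le\|D\|\sum_{j\ge1,l\ge0}4^{-j-l}\le\|D\|/2$. By (1), the Lipschitz constant of $g_1$ in $u$ is at most $(\|D\|/r)\sum_{j,l\ge1}l\,4^{-j-l+1}\le\|D\|/r$. The first claims follow.

For $|x|\le K/2$, we use $\mathbb E|N+\mathrm iN'|^{2j}=2^jj!$ to obtain
$$\|\sigma^j\mathrm{He}_j(x+N)\|_{L^2}\le\sigma^j(K/2+\sqrt{2j})^j\le(r/4)^j.$$
Thus $g_0(\sigma\zeta+s/\sigma,u/\sigma)$ has $L^2$ norm at most $1/2$. One of its arguments is clipped with probability at most $4\omega^2$. By Cauchy–Schwarz, replacing $g_1$ by the unclipped polynomial changes the expectation in (6) by $O(\omega)$. The integral subtracted from $g_1$ is also $O(\omega)$, uniformly in $u$, by the same argument and because $\mathbb E\,\mathrm{He}_j(N)=0$ for $j\ge1$.

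By (1), the unclipped polynomial gives exactly $e^{-\tau t^2/2}D_K(s+\mathrm it,\Delta)$, where $D_K$ is the truncation of $D$ to $j,l\le K^2$. If $|t|\le K\sigma$, both arguments have modulus at most $r/4$, so $|D_K-D|\le C4^{-K^2}$. If $x=|t|/(K\sigma)>1$, then $|s+\mathrm it|\le xr/4$. In this case, $e^{-\tau t^2/2}|D_K|\le(xe^{-x^2/2})^{K^2}\le e^{-K^2/2}$. ∎

**Lemma A.2.** *For $C_1$ large and $c_1$ small, every $a\in\mathcal Z$ satisfies $\|D_a\|\le1/2$ and $\|(e^{-\rho_a(s)}-1)/q\|\le1/2$. In particular, $k_a(\cdot\mid u)$ is a density with second moment at most $2\tau$. Under the quantile coupling of $\xi\sim k_a(\cdot\mid u)$ and $\xi'\sim k_{a'}(\cdot\mid u')$,*
$$|\xi-\xi'|\le C\tau\,(|a-a'|+|u-u'|).$$

*Proof.* Both functions vanish at $s=0$. By (2), on the polydisk we have $|M_a-1|\le Cr^2$ and $|\overline M_a-M_a|+|e^{-\rho_a}-1|\le Cr^3$. These bounds hold uniformly for $a$ in a fixed complex neighborhood of $\mathcal Z$. Since $q=C_1r^3$, the norm bounds follow. Cauchy's estimate in $a$ then gives $\|D_a-D_{a'}\|\le C|a-a'|$.

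By Lemma A.1, the functions $g[D_a](u,\cdot)$ and $g[D_{a'}](u',\cdot)$ differ uniformly by at most $\ell=C|a-a'|+|u-u'|/r$. Interpolate linearly between the two densities, and let $F_t$, $t\in[0,1]$, be the distribution functions. The difference of the densities integrates to zero, so
$$|\partial_tF_t(\xi)|\le\ell\Pr(N>\sigma|\xi|)\le\ell\sqrt{\pi/2}\,\varphi_1(\sigma\xi),\qquad \partial_\xi F_t(\xi)\ge\sigma\varphi_1(\sigma\xi)/2.$$
Each quantile therefore moves by at most $3\ell/\sigma$. Finally, $1/\sigma\le\tau$ and $1/(\sigma r)\le\tau$. ∎

## Appendix B. Proofs

### B.1 Proofs of Section 5

**Proof of Theorem 5.1.** We first show that
$$\mathrm{TV}\big(\xi_i+\mathcal N(0,(2-B_i)\tau),\ \mathcal N(m_i,v_i+2\tau)\big)\le3\sqrt\alpha.\tag{7}$$
By (5), the two characteristic functions differ by at most $\alpha e^{-\tau t^2/2}$. By Fourier inversion, the densities differ by at most $\alpha/\sqrt{2\pi\tau}$. The total variation is the integral of the positive part of the Gaussian density minus the other density. The region within $x$ standard deviations of $m_i$ has length at most $2x\sqrt{3\tau}$, so it contributes at most $2x\alpha$. Its complement contributes at most $\Pr(|N|>x)\le1/x$. Taking $x=\alpha^{-1/2}$ proves (7).

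Let $A_j=A-\tau\sum_{i\le j}B_ib_ib_i^\top$. With independent $\zeta_i\sim\mathcal N(m_i,v_i)$, define
$$T_j=\sum_{i\le j}\xi_ib_i+\sum_{i>j}\zeta_ib_i+\mathcal N(0,(A_j)_+).$$
Then $T_n=T$, and $T_0$ has the target law.

Fix $j$ and condition on $(B_i,\xi_i)_{i<j}$. Except with probability $\Pr(3U\not\preceq A)$, we have $A_{j-1}\succeq2A/3\succeq2\tau b_jb_j^\top$. In that case, let
$$W=\sum_{i<j}\xi_ib_i+\sum_{i>j}\zeta_ib_i+\mathcal N(0,A_{j-1}-2\tau b_jb_j^\top),$$
which is independent of $(B_j,\xi_j)$. In conditional law,
$$T_j=W+\big(\xi_j+\mathcal N(0,(2-B_j)\tau)\big)b_j,\qquad T_{j-1}=W+\mathcal N(m_j,v_j+2\tau)\,b_j.$$
Thus $\mathrm{TV}(T_j,T_{j-1})\le3\sqrt\alpha+\Pr(3U\not\preceq A)$ by (7). Summing over $j$ concludes the proof. ∎

### B.2 Proofs of Section 6

**Proof of Lemma 6.1.** Let $\Delta_i=z_i-a_i$. Given any non-aborting $B$, the variables $u_i$, $i\in B$, are independent $\mathcal N(\Delta_i,\sigma^2)$ and are independent of the labels.

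Consider an ideal call that receives such variables for all $i\in S$, never aborts, and uses the positive part of the covariance in Step 4. By Lemma C.1(i), its output is within total variation $n\omega$ of the real one. In the ideal call, the pairs $(B_i,\xi_i)$ are independent.

For $|t|\le K\sigma$, Equations (4) and (6), with $s=0$, give
$$\begin{aligned}\mathbb E\,e^{\mathrm it\xi_i-(1-B_i)\tau t^2/2}&=e^{-\tau t^2/2}\big[(1-q)M_{a_i}+q(1+D_{a_i})\big](\mathrm it,\Delta_i)+O(\omega)\\&=e^{-\tau t^2/2}\,\overline M_{a_i}(\mathrm it,\Delta_i)+O(\omega).\end{aligned}$$
For $|t|>K\sigma$, both the expectation and $e^{-\tau t^2/2}\overline M_{a_i}(\mathrm it,\Delta_i)$ are $O(\omega)$. Hence (5) holds with $m_i=v(a_i)\Delta_i$, $v_i=v(a_i)$, and $\alpha=O(\omega)$.

Set $b_i=\lambda_ix_i$. Since $\tau x_ix_i^\top\preceq\tau hV\preceq\eta V$, admissibility gives $3\tau b_ib_i^\top\preceq A$. It also gives $3U\preceq A$ whenever $B$ is non-aborting. Theorem 5.1 now proves the claim. ∎

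**Proof of Lemma 6.2.** Fix a balanced split.

*Admissibility.* All probe covariances are at most $4\kappa\Sigma\preceq(\eta V)^{-1}$. In Step 2, we have $\lambda_i\le w/2$ and, by (3),
$$A\succeq wV_k\succeq(wp/2)V\succeq w^2\eta V.\tag{8}$$
In Step 4, we have $V-V_0\preceq2RpV=\varepsilon V/(4\kappa)$. Therefore $\varepsilon H_0/4\succeq\varepsilon v_{\min}V/8\succeq3\eta V$ for $c_0$ small. Finally, $(1-\gamma)^2(1+\gamma)\le1-\gamma$ and $2\gamma^2wV_k^{-1}\preceq\gamma^2\Sigma$, so $\Sigma_k\succeq0$.

*Approximate invariance.* Suppose that $\theta_{k-1}\sim\mathcal N(\theta,\Sigma)$, independently of the labels in $S_k$. Then $\theta^c$ and $\theta^p$ are jointly Gaussian and uncorrelated, hence independent. Their covariances are $(1+\gamma)\Sigma$ and $(1+1/\gamma)\Sigma$.

By Lemma C.1(iii), all centers satisfy $|z_i-a_i|\le K\sigma/2$, except with probability $2n\omega$. Given such a $\theta^c$, Lemma 6.1 shows that $V_k^{-1}(T+\sum_{i\in S_k}a_ix_i)$ is within $Cn^2\sqrt\omega$ of $\mathcal N(\theta,2wV_k^{-1})$. This law does not depend on $\theta^c$. By the choice of $\Sigma_k$, the iterate $\theta_k$ is within $Cn^2\sqrt\omega$ of $\mathcal N(\theta,\Sigma)$.

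Now run a second chain $(\theta_k')$ from an independent $\theta_0'\sim\mathcal N(\theta,\Sigma)$, and mark its variables with primes. By induction, $\theta_k'$ is within $Ckn^2\sqrt\omega$ of $\mathcal N(\theta,\Sigma)$. Let $\mathcal E_k$ be the event that round $k$ does not abort and that $\max_i|a_i'-z_i|\le K\sigma/2$ in that round. Let $\mathcal E=\bigcap_k\mathcal E_k$. Since $R\le n$, we obtain $\Pr(\mathcal E^c)\le Cn^4\sqrt\omega$.

*Coupling.* The two chains share the labels, the coins $B_i$, and all underlying Gaussian variables. We couple the resampled residuals by quantiles. We realize the noise in Step 4 of `Score` as
$$\mathcal N(0,wV_k-\tau w^2X_B^\top X_B)+\sum_{i\in S_k}\beta_iN_ix_i,\qquad \beta_i=\sqrt{w-\lambda_i+B_i\tau(w^2-\lambda_i^2)},$$
with independent standard Gaussians $N_i$. The first covariance is positive semidefinite by (8), and is the same in both chains. Let $e_k=\theta_k-\theta_k'$, write $e=e_{k-1}$, and set $Y_i=a_i+\lambda_i\xi_i+\beta_iN_i$. On $\mathcal E_k$,
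$$e_k=(1-\gamma)e+\gamma V_k^{-1}\sum_{i\in S_k}(Y_i-Y_i')x_i.\tag{9}$$
We also have $|a_i-a_i'|\le|x_i^\top e|$ and $|u_i-u_i'|\le2|x_i^\top e|$. We condition on the past, on $G$, on $B$, and on the noise in Step 2 of `Score`, and split (9) into three terms.

*Means of the ordinary residuals.* For $i\notin B$, the conditional mean of $Y_i$ is $F_i(a_i)$, where
$$F_i(a)=a+\frac{\mu(z_i)-\mu(a)}{v(a)}.$$
Write $F_i[\cdot,\cdot]$ for divided differences. Since $F_i(z_i)=z_i$,
$$F_i[a,z_i]=1-\frac{\mu(a)-\mu(z_i)}{(a-z_i)v(a)}\in[1-\kappa,\,1-2\gamma].$$
The second derivative of $F_i$ is bounded on $\mathcal Z$. Hence, on $\mathcal E_k$, we have $|F_i[a_i,a_i']-F_i[a_i,z_i]|\le Cr\le\gamma$. Moreover, $a_i-a_i'$ equals $x_i^\top e$ times a number in $[0,1]$. It follows that
$$F_i(a_i)-F_i(a_i')=s_i\,x_i^\top e\qquad\text{with }s_i\in[-\kappa,1-\gamma].$$
Set $s_i=0$ for $i\in B$. The operator $(1-\gamma)I+\gamma V_k^{-1}\sum_{i\in S_k}s_ix_ix_i^\top$ is self-adjoint for the $V_k$ inner product. Its spectrum lies in $[1-\gamma-\gamma\kappa,1-\gamma^2]\subseteq[0,1-\gamma^2]$. This part of (9) thus has $V_k$ norm at most $(1-\gamma^2)\|e\|_{V_k}$.

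*Fluctuations of the ordinary residuals.* For $i\notin B$, the remaining terms are
$$\nu_i=(\lambda_i-\lambda_i')(y_i-\mu(z_i))+(\beta_i-\beta_i')N_i.$$
They are independent and centered, with $\mathbb E\nu_i^2\le C(x_i^\top e)^2$. Therefore
$$\mathbb E\Big\|V_k^{-1}\sum_{i\in S_k\setminus B}\nu_ix_i\Big\|_{V_k}^2=\sum_{i\in S_k\setminus B}\|x_i\|_{V_k^{-1}}^2\,\mathbb E\nu_i^2\le\frac{Ch}{p}\|e\|_{V_k}^2\le Cc_0\|e\|_{V_k}^2.$$

*Resampled residuals.* For $i\in B$, the coefficient $\beta_i$ is $C\sqrt\tau$-Lipschitz in $a_i$. Together with Lemma A.2, this gives $\mathbb E(Y_i-Y_i')^2\le C\tau^2(x_i^\top e)^2$. Since the call does not abort, $X_B^\top X_B\preceq\ell V_k$ with $\ell=2c_0/\tau$. Applying this inequality twice,
$$\mathbb E\Big\|V_k^{-1}\sum_{i\in B}(Y_i-Y_i')x_i\Big\|_{V_k}^2\le\ell\sum_{i\in B}\mathbb E(Y_i-Y_i')^2\le C\tau^2\ell^2\|e\|_{V_k}^2\le Cc_0^2\|e\|_{V_k}^2.$$

*Putting the terms together.* For $c_0$ small, the conditional root mean square of $\|e_k\|_{V_k}$ on $\mathcal E_k$ is at most $(1-3\gamma^2/4)\|e_{k-1}\|_{V_k}$. By balance, passing to the $\Sigma^{-1}$ norm costs a factor of at most $1+\gamma^2/4$. Since $\mathbb E\|e_0\|_{\Sigma^{-1}}^2=d+\|\theta\|^2_{\Sigma^{-1}}\le Cn$, iteration gives
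$$\mathbb E\big[\|e_R\|_{\Sigma^{-1}}^2\mathbf 1_{\mathcal E}\big]\le Cn(1-\gamma^2/2)^{2R}\le(\delta/8)^2$$
for $C_0$ large. Two Gaussians with covariance $\Sigma$ whose means differ by $e_R$ are within total variation $\|e_R\|_{\Sigma^{-1}}$. We conclude that $\mathrm{TV}(\widetilde\theta,\mathcal N(\theta,2\Sigma))\le\delta/8+Cn^4\sqrt\omega\le\delta/4$. ∎

**Proof of Theorem 6.3.** By Lemma C.1(ii), the split is balanced except with probability $2n^2\omega$. Fix a balanced split. The pilot $\widetilde\theta$ is independent of the labels in $S_0$. By Lemma 6.2, replacing it with an exact $\mathcal N(\theta,2\Sigma)$ changes the law of the output by at most $\delta/4$.

After this replacement, $\theta^c$ and $\theta^p$ are independent $\mathcal N(\theta,4\Sigma)$. Except with probability $2n\omega$, we have $\max_i|a_i-z_i|\le K\sigma/2$. Given such a $\theta^c$, which determines $\widehat H$, Lemma 6.1 shows that $\widehat\theta$ is within $Cn^2\sqrt\omega$ of
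$$\mathcal N(\theta,(1+\varepsilon/4)H_0^{-1})=\mathcal N(\theta,\widehat H^{-1}).$$
We now undo the replacement, both in the joint law and in the marginal of $\widehat H$, and average over splits. The total error is at most $\delta/2+Cn^2\sqrt\omega\le\delta$.

On the same event, $|v(a_i)/v(z_i)-1|\le Cr\le\varepsilon/4$. Furthermore,
$$\sum_{i\notin S_0}v(z_i)x_ix_i^\top\preceq\frac{v_{\max}\,\varepsilon}{4\kappa}V\preceq\frac\varepsilon4H(\theta).$$
Hence $(1-\varepsilon/4)^2H(\theta)\preceq H_0\preceq(1+\varepsilon/4)H(\theta)$. Dividing by $1+\varepsilon/4$ proves the second claim. ∎

### B.3 Proofs of Section 7

**Proof of Theorem 7.1.**

*From the GLM to the Gaussian model.* Apply Theorem 6.3 with $\varepsilon/2$ and $\delta/2$, which only changes the constant in Assumption 3.2. For $c'$ small, $H(\theta)\succeq(1-\varepsilon/2)\bar H$ on $\bar\Theta$. Thus $\widehat H\succeq(1-\varepsilon)\bar H$ with probability at least $1-\delta/2$. The required kernel returns
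$$\widehat\theta+\mathcal N\big(0,(((1-\varepsilon)\bar H)^{-1}-\widehat H^{-1})_+\big).$$

*From the Gaussian model to the GLM.* We embed the labels in a larger exponential family whose sufficient statistic is nearly Gaussian. Let $a_i=x_i^\top\bar\theta$, $\Delta=\theta-\bar\theta$ and $\Delta_i=x_i^\top\Delta$. For $c'$ small, $|\Delta_i|\le K\sigma/2$ on $\bar\Theta$. Set
$$A=\varepsilon\bar H\succeq3\eta V,\qquad A_B=A-\tau X_B^\top X_B,\qquad g_i=g\big[(e^{-\rho_{a_i}(s)}-1)/q\big].$$
The function $g_i$ does not depend on $u$, and $|g_i|\le1/2$ by Lemmas A.1 and A.2.

Define a base law as follows. Draw $y_i\sim P_{a_i}$, $B_i\sim\mathrm{Ber}(q)$ and $\zeta_i\sim\varphi_\tau(1+g_i)$, all independently. Condition on $\mathcal B=\{\tau X_B^\top X_B\preceq\eta V\}$, and then draw $Z\sim\mathcal N(0,A_B)$. Let
$$W=\sum_i\big(y_i-\mu(a_i)+B_i\zeta_i\big)x_i+Z.$$
Let $Q_\theta$ be the base law tilted by $e^{\Delta^\top W}$. The statistic $W$ is sufficient for $(Q_\theta)$, so the conditional law $\mathsf K$ of $y$ given $W$ does not depend on $\theta$. Under $Q_\theta$, the labels have exactly the GLM law with parameter $\theta$, and are independent of $(B,\zeta,Z)$. It remains to identify the law of $W$.

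Under $Q_\theta$, we have $Z\sim\mathcal N(A_B\Delta,A_B)$ given the other variables. Integrating out $Z$ yields a weight proportional to $\prod_{i\in B}e^{-\tau\Delta_i^2/2}$. Thus the pairs $(B_i,B_i\zeta_i)$ follow a product law conditioned on $\mathcal B$. Up to normalization, its $i$-th factor has mass $1-q$ on $B_i=0$, and density $q\,\varphi_\tau(\zeta-\tau\Delta_i)(1+g_i(\zeta))$ on $B_i=1$.

By (6) at $t=0$, the normalizing constant is $e^{-\rho_{a_i}(\Delta_i)}+O(\omega)$. Since $|g_i|\le1/2$, each coin has success probability at most $2q$. By Lemma C.1(i), we can remove the conditioning on $\mathcal B$ at a cost of $n\omega$ in total variation.

With $\xi_i=y_i-\mu(a_i)+B_i(\zeta_i-\tau\Delta_i)$, we have $W-A\Delta=\sum_i\xi_ix_i+\mathcal N(0,A_B)$ on $\mathcal B$. Under the product law and for $|t|\le K\sigma$, Equations (6) and (2) give
$$\begin{aligned}\mathbb E\,e^{\mathrm it\xi_i-(1-B_i)\tau t^2/2}&=M_{a_i}(\mathrm it,\Delta_i)\,e^{-\tau t^2/2}\,e^{\rho_{a_i}(\Delta_i)-\rho_{a_i}(\Delta_i+\mathrm it)}+O(\omega)\\&=e^{-\tau t^2/2}\,\overline M_{a_i}(\mathrm it,\Delta_i)+O(\omega).\end{aligned}$$
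For $|t|>K\sigma$, the first and last expressions are both $O(\omega)$. By Theorem 5.1, $W$ is within $Cn^2\sqrt\omega\le\delta$ of $\mathcal N((1+\varepsilon)\bar H\Delta,(1+\varepsilon)\bar H)$. Given an observation $Y$ from $\mathcal G((1+\varepsilon)\bar H)$, we therefore apply $\mathsf K$ to $(1+\varepsilon)\bar H(Y-\bar\theta)$. ∎

**Proof of Theorem 7.2.** We construct a decision problem that separates the two experiments. Let $\bar z=\log2$, so that $\mu(\bar z)=2/3$ and $\bar v=v(\bar z)=2/9$. Let $\varrho=m^{-1/2}\log^2m$, and draw the coordinates of $\theta$ independently and uniformly from $[\bar z-\varrho,\bar z+\varrho]$. Define
$$f=\mathrm{He}_4+\lambda\,\mathrm{He}_3+\lambda^2\,\mathrm{He}_2,\qquad\lambda=4m^{-1/6}.$$
For large $m$, we have $f\ge-7$. For each coordinate $z=\theta_j$, the learner either abstains, with loss $0$, or reports a value $a$ with $|a-\bar z|\le\varrho/2$. A report has loss $f(X)-m^{-2/3}$, where $X=\sqrt{m\bar v}\,(z-a)$. All losses are $O(\log^8m)$ in absolute value.

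If $X$ has first four cumulants $x,1+\alpha,\beta,\chi$, then expanding $\mathbb Ee^{sX-s^2/2}$ gives
$$\mathbb Ef(X)=(x^4+\lambda x^3+\lambda^2x^2)+4\beta x+\lambda\beta+\alpha(6x^2+3\lambda x+\lambda^2)+3\alpha^2+\chi.\tag{10}$$

*The Gaussian experiment.* Report the observed coordinate if it is within $\varrho/2$ of $\bar z$, and abstain otherwise. For $X\sim\mathcal N(0,1/(1-\varepsilon))$, Equation (10) with $\alpha=\varepsilon/(1-\varepsilon)$ gives
$$\mathbb Ef(X)=\lambda^2\alpha+3\alpha^2\le m^{-2/3}/2$$
for large $m$. Given any observation noise of magnitude at most $\varrho/2$, the rule reports with probability exactly $1/2$. Larger noise contributes $o(1/m)$. The expected loss is therefore at most $-m^{-2/3}/5$. Since $d\ge m^{3/2}$, Hoeffding's inequality shows that the total loss is at most $-dm^{-2/3}/10$ with probability tending to one.

*The logistic experiment.* We claim that, for large $m$, every action has nonnegative posterior expected loss. Suppose that a coordinate has $k$ successes. Its posterior density is proportional to $e^{kz}/(1+e^z)^m$ on $[\bar z-\varrho,\bar z+\varrho]$. The logarithm of this function is concave on $\mathbb R$, has second derivative at most $-cm$ on $[-1,1]$, and has mode $\widehat z=\log(k/(m-k))\in[-\infty,\infty]$.

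First, suppose that $|\widehat z-\bar z|>3\varrho/4$. Shifting a point of $\{|z-\bar z|\le5\varrho/8\}$ by $\varrho/8$ toward $\widehat z$ multiplies the density by at least $e^{cm\varrho^2}$. This set therefore has posterior probability $o(1)$. Outside it, $|X|\ge c\log^2m$, so $f(X)\to\infty$. Since $f\ge-7$, the claim holds.

Second, suppose that $|\widehat z-\bar z|\le3\varrho/4$, so that $k/m=2/3+O(\varrho)$. By concavity and the curvature bound, extending the posterior to all of $\mathbb R$ changes $\mathbb Ef(X)$ by $o(1/m)$. The extended law is that of $\log\Gamma_k-\log\Gamma_{m-k}$, for independent Gamma variables with shapes $k$ and $m-k$. For fixed $j\ge2$, the $j$-th cumulant of $\log\Gamma_k$ is $(-1)^j(j-2)!\,k^{1-j}+O(k^{-j})$. Consequently,
$$\alpha=O(\varrho)=o(\lambda^2),\qquad\beta=(2^{-1/2}+o(1))\,m^{-1/2},\qquad\chi=O(1/m).$$
In (10), we use the three inequalities
$$x^4+\lambda x^3+\lambda^2x^2\ge\tfrac34\lambda^2x^2,\qquad4\beta x\ge-\tfrac14\lambda^2x^2-\frac{16\beta^2}{\lambda^2},\qquad|6x^2+3\lambda x+\lambda^2|\le8x^2+3\lambda^2.$$
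Uniformly in $x$, they give
$$\mathbb Ef(X)\ge\lambda\beta-\frac{16\beta^2}{\lambda^2}-o(m^{-2/3})=\big(2\sqrt2-\tfrac12-o(1)\big)m^{-2/3}>m^{-2/3}.$$
This proves the claim.

Given the labels and the learner's randomness, the coordinates of $\theta$ are independent. By Hoeffding's inequality, the probability of a total loss at most $-dm^{-2/3}/10$ tends to zero, uniformly over randomized rules. This includes any kernel followed by the Gaussian rule above. The prior average of the total variation error of every kernel is therefore $1-o(1)$. ∎

## Appendix C. Technical Lemmas

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\mathbb EY=aI$. For $t\ge0$,
$$\Pr(\lambda_{\max}(Y)\ge(1+t)a)\le d\Big(\frac{e^t}{(1+t)^{1+t}}\Big)^{a/b}.$$
For $t\in[0,1]$, we also have $\Pr(\lambda_{\min}(Y)\le(1-t)a)\le d\,e^{-t^2a/(2b)}$.

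**Lemma C.1.** *With the parameters of Section 3.2, the following hold.*

*(i) If $B$ contains each index independently with probability at most $2q$, then $\Pr(\tau X_B^\top X_B\not\preceq\eta V)\le n\omega$.*

*(ii) The split in Algorithm 2 is balanced with probability at least $1-2n^2\omega$.*

*(iii) If $\theta^c\sim\mathcal N(\theta,\Sigma')$ with $\Sigma'\preceq4\kappa\Sigma$, then $\max_i|\Pi(x_i^\top\theta^c)-z_i|\le K\sigma/2$ with probability at least $1-2n\omega$.*

*Proof.* For (i), monotonicity lets us assume that all the probabilities equal $2q$. After conjugating by $V^{-1/2}$, we have $a=2q\tau\le\eta/6$ and $b=\tau h$. The probability is at most $d(e/6)^{\eta/(\tau h)}\le n2^{-K^2}\le n\omega$.

For (ii), take $a=p$, $b=h$ and $t=\gamma^2/8$. Since $p/h\ge K^2/c_0$, each batch fails with probability at most $2d\,e^{-t^2p/(3h)}\le2n\omega$ for $c_0$ small. There are $R\le n$ batches.

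For (iii), Equation (3) shows that $x_i^\top\theta^c$ has variance at most $h/\eta\le\sigma^2$. The projection $\Pi$ does not increase the distance to $z_i\in\mathcal Z$. A Gaussian tail bound and a union bound conclude the proof. ∎

## References

- S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43, 2015.
- M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 1998.
- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.
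- A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 30, 2002.
- H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
- P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41, 1999.
- R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.
- I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 1998.
- X. He and Q.-M. Shao. On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73, 2000.
- K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.
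- V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics*, 50, 2022.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15, 1922.
- M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
- B. Mason, K.-S. Jun, and L. Jain. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.
- A. Naumov, S. Samsonov, V. Spokoiny, and V. Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722, 2026.
- S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16, 1988.
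- D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110, 2023.
- P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 2019.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
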